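# A deterministic substitute for label noise: round-robin Polyak stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent with label noise provably generalizes from initializations at which small-step gradient descent does not. We show that stepsizes alone close this gap. For every real-analytic loss with a Morse–Bott manifold of minima, and almost every initialization in its basin, some positive stepsize schedule makes full-batch gradient descent follow the label-noise flow to any accuracy. When the nonzero Hessian eigenvalues are simple along the flow, one explicit rule achieves this from losses and gradient norms only. The rule recovers $r$-sparse vectors in $\mathbb R^n$ from $O(r\log n)$ Gaussian measurements, and rank-$r$ matrices in $\mathbb R^{n\times n}$ from $O(rn)$, at almost every initialization of any scale. Where the spectrum is simple, we also characterize the slow motions that stepsizes can produce: up to closure, they are those produced by noise normal to the manifold.

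## 1. Introduction

An overparameterized model fits its training data in many ways, and the optimizer decides which fit is returned. The simplest optimizer is full-batch gradient descent (GD),
$$\theta_{k+1}=\theta_k-\eta_k\nabla\mathcal L(\theta_k).\tag{1}$$
With small stepsizes, GD stops when it reaches the manifold $\mathcal M$ of interpolating parameters. Stochastic gradient descent (SGD) with label noise keeps moving. As its learning rate vanishes, it follows the *label-noise flow* [BGVV20, DML21, LWA22]
$$\dot\gamma=-\nabla_{\mathcal M}R(\gamma),\qquad R=\operatorname{tr}\nabla^2\mathcal L.\tag{2}$$

This flow recovers sparse vectors [LWA22] and low-rank matrices [SS26] from large initializations, where GD fails. These separations are central evidence that noise strengthens implicit regularization. However, they restrict GD to small steps or to the kernel regime, and larger constant steps can make recovery worse [EPGF23]. They leave the following question open.

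*Does the implicit bias of label-noise SGD require noise, or can full-batch GD acquire it through its stepsizes?*

We show that stepsizes suffice. Our starting point is the critically damped Polyak (CDP) rule of Caporali, Altschuler and Hanin [CAH26]. Write
$$\Lambda(\theta)=\frac{\|\nabla\mathcal L(\theta)\|^2}{2\mathcal L(\theta)},$$
so that the Polyak stepsize is $1/(2\Lambda)$. When one Hessian eigendirection dominates the displacement from $\mathcal M$, $\Lambda$ approximates its eigenvalue. A multiple of the Polyak stepsize therefore controls the oscillation in that direction, and a sustained oscillation lowers that eigenvalue. CDP applies this to the top eigenvalue. We make every eigendirection dominant in turn.

Fix an amplitude $s\in\{2^{-2},2^{-3},\dots\}$ and set
$$q=\lfloor(\log(1/s))^{1/4}\rfloor,\qquad \delta=e^{-q^2}.$$
Let $[a]$ denote $a$ rounded down to an integer power of $1+\delta^2$. The *round-robin Polyak (RRP) rule* has three operations.

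- **Kick.** Record $\hat\lambda=\Lambda(\theta)$ and take one step with stepsize $a=[s/\sqrt{2\mathcal L(\theta)}\,]$.
- **Damp.** Take $q$ steps with stepsize $b=[(1-\delta)/\hat\lambda]$.
- **Relax.** Take steps with stepsize $\delta$. Stop after the first step that ends with $\mathcal L\le\delta^2s^2$ and lowers $\Lambda$ by at most $\delta^3$.

RRP relaxes once and then runs rounds $j=0,1,\dots$, each consisting of kick, damp and relax.

**Theorem 1.1 (Informal).** *Let $\mathcal L$ be real-analytic and locally quadratic near $\mathcal M$. From almost every initialization attracted to $\mathcal M$, suitable positive stepsizes make GD follow (2) to any accuracy. If the nonzero Hessian eigenvalues are simple along the flow, RRP stepsizes do so as $s\to0$.*

The formal statements are in Section 3. Several points deserve comment.

- *What the rule knows.* RRP sees two scalars per step. It is given no eigenvectors, smoothness constants or information about the architecture.
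- *Why the trace appears.* The rule never chooses an eigendirection. Damping sends the dominant direction to the back of a queue, which forces all directions to be served equally often.
- *No perturbation.* A direction may initially be hidden by nonlinear terms. We prove that it reappears from almost every initialization, with no noise added.
- *Scope.* Like the label-noise limit, the results are asymptotic, with constants depending on the loss. Our error bound for RRP is only of order $(\log(1/s))^{-1/4}$. We make no claim of practical efficiency.

### 1.1. Examples

*A three-dimensional loss.* On $|p|<2$, consider
$$\mathcal L(p,n_1,n_2)=\tfrac12\big(10+(p-1)^2\big)n_1^2+\tfrac12\big(1+(p+1)^2\big)n_2^2.$$
Descent on the top eigenvalue leads to $p=1$. Label noise and RRP both lead to $p=0$. The plane $n_2=0$ is invariant under every schedule, so a null set of initializations must be excluded.

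*Sparse and low-rank recovery.* Let $\mathcal A$ consist of $m$ independent standard Gaussian measurements, and let
$$\mathcal L(\theta)=\tfrac1{2m}\|\mathcal A(\psi(\theta)-w^\star)\|^2.\tag{3}$$
We treat the two models in which the separations above were proved.

- **(S)** $\psi(u,v)=u\odot v$ with $u,v\in\mathbb R^n$, and $w^\star$ is $r$-sparse.
- **(L)** $\psi(X,Y)=XY^T$ with $X,Y\in\mathbb R^{n\times2n}$, and $w^\star$ has rank $r$.

In both, we prove that the spectral hypothesis holds almost surely.

**Outline.** Section 2 discusses earlier work, Section 3 states the results, and Section 4 explains the mechanism. Appendix A analyzes RRP, Appendix B treats general schedules, and Appendix C proves recovery.

## 2. Prior Work

*Noise and implicit regularization.* Blanc et al. [BGVV20] and Damian, Ma and Lee [DML21] connected label noise to the Hessian trace. Li, Wang and Arora [LWA22], building on Katzenberger [Kat91], derived the limiting dynamics for general noise. We use their device of tracking the gradient-flow limit of the iterate. Recovery by label noise is proved in [HWLM21, LWA22] for sparse vectors and by Stéphanovitch and Stromme [SS26] for matrices. Ding et al. [DDFH24] showed that trace minimizers recover low-rank matrices.

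*Substitutes for noise.* Geiping et al. [GGP+22] match SGD empirically with full batches, using an explicit regularizer. In diagonal networks, large stepsizes can favor sparsity for some data [NRSS22] and hinder it for other data [EPGF23]. Sanyal, Jacobs and Burkholz [SJB26] analyze this competition and improve recovery by changing the update coordinatewise. We keep the objective and the update direction. To our knowledge, no earlier result obtains (2) from (1).

*Oscillation and sharpness.* Arora, Li and Panigrahi [ALP22] showed that slightly perturbed normalized GD descends $\log\lambda_1$. The closest work, [CAH26], obtains this drift for all time from a Polyak rule, given an initial alignment condition. Analyses of the edge of stability [DNL23, CDT+25] also concern eigenvalues at the top of the spectrum. The flow (2) involves the whole spectrum.

*Reused stepsizes.* Repeating one spectral stepsize is the idea behind cyclic steepest descent [FMMR99]. Dai and Fletcher [DF05] modeled it as repeatedly removing the largest eigencomponent; see also [Gu26]. Our damping phase and logarithmic bookkeeping are in that spirit. Cycles containing one long step appear in [Oym21]. These works concern convergence speed rather than the choice of minimizer.

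## 3. Main results

**Definition 3.1.** A loss $\mathcal L\in C^\infty(\mathbb R^d,[0,\infty))$ is *Morse–Bott along $\mathcal M$* if:

- $\mathcal M$ is a smooth embedded submanifold of codimension $m\ge1$ on which $\mathcal L=0$;
- $H(p)=\nabla^2\mathcal L(p)$ has rank $m$ at every $p\in\mathcal M$.

We assume this throughout. Let $U$ be the set of points whose gradient flow converges to a point of $\mathcal M$, and let $\Phi:U\to\mathcal M$ be the limit map. The set $U$ is open, $\Phi$ is smooth, and $\partial\Phi(p)$ is the orthogonal projection onto $T_p\mathcal M$ for $p\in\mathcal M$ [Fal83; LWA22, Lemma 4.3]. Since $\Phi$ is invariant under the gradient flow, it is a submersion on all of $U$.

Let $\mathcal M_\nu$ be the interior in $\mathcal M$ of the set where $H$ has exactly $\nu$ distinct positive eigenvalues. Thus $\mathcal M_m$ is the set where they are simple.

**Theorem 3.2 (An explicit rule).** *For almost every $\theta_0\in U$ the following holds. Suppose the solution of (2) with $\gamma(0)=\Phi(\theta_0)$ stays in $\mathcal M_m$ on $[0,T]$. There is $C$ such that, for all sufficiently small $s$, every RRP iterate $\theta$ in a round $j\le2mT/s^2$ satisfies*
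$$\mathcal L(\theta)\le Cs^2,\qquad \Big\|\theta-\gamma\Big(\frac{js^2}{2m}\Big)\Big\|\le\frac Cq.$$
*The run takes at most $s^{-2-o(1)}$ steps. If $\gamma$ stays in $\mathcal M_m$ forever and converges to an asymptotically stable equilibrium in $\mathcal M_m$, the tracking error tends to zero with $s$, uniformly over all $j\ge0$.*

Now consider SGD with a noise covariance $\Sigma$ whose range lies in the normal space $N_p\mathcal M$. Its limiting equation [LWA22, Theorem 4.6] reduces to
$$\dot\gamma=\tfrac12\partial^2\Phi(\gamma)[\Sigma],\qquad \partial^2\Phi[\Sigma]=\sum_{i,j}\Sigma_{ij}\,\partial_{ij}\Phi.\tag{4}$$
Equation (2) is the case $\Sigma=4H$.

We say that a run $\theta_0,\dots,\theta_N$ *follows $\gamma$ on $[0,T]$ within $\varepsilon$* if there are $k_0$ and times $0=t_{k_0}\le\dots\le t_N=T$, with gaps at most $\varepsilon$, such that
$$\|\Phi(\theta_k)-\gamma(0)\|\le\varepsilon\quad(k\le k_0),\qquad \|\theta_k-\gamma(t_k)\|\le\varepsilon\quad(k\ge k_0).$$

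**Theorem 3.3 (Stepsizes and noise).** *Parts (a) and (b) hold for almost every $\theta_0\in U$, with $\gamma(0)=\Phi(\theta_0)$.*

*(a) Let $\mathcal L$ be real-analytic, and let the solution of (2) exist on $[0,T]$. For every $\varepsilon>0$, some GD run with positive stepsizes follows it within $\varepsilon$. No spectral hypothesis is needed.*

*(b) Let $\Sigma(t,p)$ be symmetric, locally Lipschitz, positive definite on $N_p\mathcal M$ and zero on $T_p\mathcal M$. Suppose the solution of (4) stays in $\mathcal M_m$ on $[0,T]$. For small $\varepsilon$, some GD run with $O(\varepsilon^{-2})$ positive stepsizes follows it within $\varepsilon$. All but $o(\log(1/\varepsilon))$ of these stepsizes are bounded independently of $\varepsilon$.*

*(c) Conversely, take a sequence of GD runs with arbitrary stepsizes. Suppose their maximal step length and their maximal distance to a compact set $K\subset\mathcal M$ tend to zero. Give each step the duration $\|\theta_{k+1}-\theta_k\|^2$, and suppose each run lasts at least $T$. Then a subsequence converges uniformly on $[0,T]$ to a solution of (4), for a measurable $\Sigma_t\succeq0$ with trace one and range in $N_{\gamma(t)}\mathcal M$.*

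**Theorem 3.4 (Recovery).** *There are absolute constants $c,C>0$ with the following property. Consider (3) with $Cr\log(2n)\le m\le n$ in model (S), or with $Crn\le m\le n^2$ in model (L). With probability at least $1-Ce^{-cm}$ over $\mathcal A$, for almost every $\theta_0$ and every $\varepsilon>0$, there is $T$ such that*
$$\|\psi(\theta)-w^\star\|\le\varepsilon$$
*throughout round $\lfloor2mT/s^2\rfloor$ of RRP, for all sufficiently small $s$.*

We add three remarks.

- Inside $\mathcal M_m$, parts (b) and (c) describe the same curves up to closure. Given $\Sigma_t$ from (c), mollify it in time, add a small multiple of the identity, and compress it to $N_p\mathcal M$. The resulting solutions converge by Grönwall's inequality.
- In the scaling of [LWA22], SGD takes order $\eta^{-2}$ steps while fluctuating at distance $\sqrt\eta$ from $\mathcal M$. This is $\varepsilon^{-4}$ steps at distance $\varepsilon$, against $\varepsilon^{-2}$ full-batch steps in (b). Unlike RRP, the schedules in (a) and (b) are built using higher derivatives of $\mathcal L$.
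- Tangential noise cannot be imitated in general. In linear regression, no schedule changes $\Phi(\theta_k)$.

## 4. Proof outline

First freeze the Hessian, so that $\mathcal L=\frac12\sum_l\lambda_lx_l^2$ with distinct $\lambda_l$. A step multiplies mode $x_l$ by $1-\eta\lambda_l$, and $\Lambda$ is the mean of the eigenvalues under the weights $\pi_l\propto\lambda_lx_l^2$. The undamped CDP stepsize $2/\Lambda$ reflects a dominant mode, and once the top mode dominates it continues to do so.

RRP splits this reflection into a step out and a damped return. A small step lowers $\Lambda$ in proportion to the variance of the eigenvalues under $\pi$. Relaxation therefore ends only when a single mode $i$ dominates. The kick amplifies all modes by comparable factors, and damping multiplies mode $i$ by about $\delta^q=e^{-q^3}$. Over one round,
$$\log|x_l^+|=\log|x_l|+\log a-q^3\,\mathbf 1_{l=i}+O(q^2).$$
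Up to a common shift, the largest logarithm loses a fixed amount. The logarithms thus stay within $O(q^3)$ of each other. This is possible only if each mode is selected with frequency $1/m+O(1/q)$.

Now let the Hessian vary along $\mathcal M$. A displacement of length $\ell$ along mode $i$ moves $\Phi$ by approximately $-\frac{\ell^2}{4}\nabla_{\mathcal M}\log\lambda_i$. The kick and the first damping step both have length about $s\sqrt{\lambda_i}$. Together they contribute $-\frac{s^2}2\nabla_{\mathcal M}\lambda_i$, and averaging over $i$ gives the trace.

The main difficulty is that the logarithmic recursion fails for modes below the nonlinear error. While such a mode is never selected, the dynamics stretch its direction by $e^{cq^3}$ per round on average. Rounding leaves only $e^{O(q^2)}$ possible stepsize sequences per round. Stretching outweighs this count, so the initializations that keep a mode hidden have tiny volume.

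## Appendix A. Morse–Bott dynamics with RRP steps

### A.1. Notation and expansions

Fix a compact set $K\subset\mathcal M_\nu$. On $\mathcal M_\nu$ the multiplicities are locally constant. The distinct positive eigenvalues $\lambda_1>\dots>\lambda_\nu$ and their spectral projectors $P_l$ are therefore smooth. We call the eigenspaces *modes*.

Constants are uniform on a compact neighborhood of $K$ and independent of $s$, which is always taken sufficiently small. Put $D=q^3$, so that $\log(1/s)\asymp qD$. The notation $\tilde O$ allows an extra factor $e^{CD}=s^{-o(1)}$.

We use three consequences of Taylor's theorem. Let $p\in K$, $H=H(p)$ and $\|z\|=O(s)$. A GD step sends $p+z$ to
$$p+(I-\eta H)z+O(\eta s^2).\tag{5}$$
If also $\|Hz\|\ge se^{-CD}$, then
$$\Lambda(p+z)=\sum_l\pi_l\lambda_l+\tilde O(s),\qquad \pi_l=\frac{\lambda_l\|P_lz\|^2}{z^THz}.\tag{6}$$
Finally, if $\theta$ and $p'\in\mathcal M$ are within $O(s)$ of $p$, then
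$$P_l(p')(\theta-p')=P_l(p)(\theta-p)+O(s^2),\tag{7}$$
because the normal part of $p'-p$ is $O(s^2)$.

**Lemma A.1 (Drift).** *Uniformly on compact subsets of $U$, a short GD displacement $\Delta$ from $\theta$ satisfies*
$$\Phi(\theta+\Delta)-\Phi(\theta)=\tfrac12\partial^2\Phi(\theta)[\Delta\Delta^T]+O(\|\Delta\|^3).\tag{8}$$
*For a unit vector $v$ in mode $l$ at $p\in\mathcal M_\nu$,*
$$-2\lambda_l\,\partial^2\Phi(p)[vv^T]=\partial\Phi(p)\,\nabla^3\mathcal L(p)[v,v]=\nabla_{\mathcal M}\lambda_l(p).\tag{9}$$

*Proof.* Invariance under the flow gives $\partial\Phi\,\nabla\mathcal L=0$, which removes the linear term in (8). Differentiating this identity twice along $v$ at $p$ gives the first equality in (9). For the second, extend $v$ to a smooth unit eigenvector field and differentiate $\lambda_l=v^THv$ along $\mathcal M$. ∎

### A.2. Descent and alignment

**Lemma A.2 (Initial descent).** *Let $\Theta\subset U\setminus\mathcal M$ be compact and let $h\in\{\delta,s\}$. Run GD with stepsize $h$ from $\theta_0\in\Theta$ until the first index $N_0$ with $\mathcal L\le s^2$. Then*
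$$N_0=O(h^{-1}\log(1/s)),\qquad \mathcal L(\theta_{N_0})\asymp s^2,\qquad \Phi(\theta_k)=\Phi(\theta_0)+O(h)\quad(k\le N_0).$$
*Two runs with the same $N_0$ satisfy $\|\theta_0-\theta_0'\|\le s^{-C}\|\theta_{N_0}-\theta'_{N_0}\|$.*

*Proof.* Near $\Phi(\Theta)$ we have $\mathcal L\asymp\|\nabla\mathcal L\|^2\asymp\operatorname{dist}(\cdot,\mathcal M)^2$. There, a step multiplies the loss by a factor in $[1-Ch,1-ch]$, and the remaining path has length $O(\sqrt{\mathcal L})$. A run that comes close enough to $\Phi(\Theta)$ thus stays in this region.

By compactness and the convergence of Euler's method, every run comes that close within $O(1/h)$ steps, while remaining in a compact subset of $U\setminus\mathcal M$. This gives the first two claims and $\sum\|\Delta\|^2=O(h)$. Equation (8) gives the third. All iterates lie in a fixed ball, where a step multiplies distances by at least $1-Ch$. This gives the last claim. ∎

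For $h=\delta$, this descent is the beginning of RRP's first relaxation. For $h=s$, we regard it as a prefix after which RRP starts. Everything below applies to both versions.

For $\theta\in U$, write $p=\Phi(\theta)$ and $x_l=P_l(p)(\theta-p)$. Call $\theta$ *ready for mode $i$* if
$$\mathcal L(\theta)\le\delta^2s^2,\quad \|\theta-p\|\le s,\quad \|x_i\|\ge se^{-2D},\quad \|x_l\|\le C_0\delta\|x_i\|\ \ (l\ne i).$$
The constant $C_0$ is supplied by the next lemma.

**Lemma A.3 (Relaxation).** *Start a relaxation at $p+z$, where $p\in K$, $\|z\|=O(s)$ and $\|Hz\|\ge se^{-3D/2}$. It stops after $N=O(q^2/\delta)$ steps. Its iterates are $p+(I-\delta H)^kz+\tilde O(s^2)$, and the last one is ready for some mode.*

*Proof.* Consider $k=O(q^2/\delta)$. Since $\|I-\delta H\|\le1$, induction with (5) gives the expansion. The normal part of the linear term has norm at least $se^{-3D/2-O(q^2)}$. Hence (6) applies, with weights
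$$\pi_{k,l}\propto\lambda_l\|P_lz\|^2(1-\delta\lambda_l)^{2k}.$$
In one step, the mean $\sum_l\pi_{k,l}\lambda_l$ drops by
$$\frac{\delta\sum_{l<l'}\pi_{k,l}\pi_{k,l'}(\lambda_l-\lambda_{l'})^2\big(2-\delta(\lambda_l+\lambda_{l'})\big)}{\sum_l\pi_{k,l}(1-\delta\lambda_l)^2}\asymp\delta\big(1-\max_l\pi_{k,l}\big).\tag{10}$$

For two nonzero weights, $\log(\pi_{k,l}/\pi_{k,l'})$ is affine in $k$, with slope at least $c\delta$ in absolute value. It lies in $[-3q^2,3q^2]$ for only $O(q^2/\delta)$ indices. Outside these indices, taken over all pairs, we have $1-\max_l\pi_{k,l}\le m\delta^3$, so the test on $\Lambda$ passes. The loss test passes once $k\ge Cq^2/\delta$. This bounds $N$.

At the stopping step, (10) gives $1-\max_l\pi_{k,l}=O(\delta^2)$, and one step changes each weight by a bounded factor. Together with (7) and the lower bound above, this gives the last two conditions of readiness. The loss test gives the first condition. It also gives the second, since $\|\theta-\Phi(\theta)\|=O(\operatorname{dist}(\theta,\mathcal M))=O(\delta s)$. ∎

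### A.3. Dynamics over one round

**Lemma A.4 (One round).** *Let $\theta$ be ready for mode $i$, with $p\in K$. The next round stays within $O(s)$ of $p$ and ends at a ready point, for which*
$$p^+=p-\tfrac{s^2}2\nabla_{\mathcal M}\lambda_i(p)+O(q^2\delta s^2),\tag{11}$$
$$x_l^+=\mu_lx_l+\tilde O(s^2),\qquad \|x_i^+\|\ge se^{-2D}.\tag{12}$$
*Here $1/(2\delta)\le a\le Ce^{2D}$, and the multipliers $\mu_l=(1-a\lambda_l)(1-b\lambda_l)^q(1-\delta\lambda_l)^N$ satisfy*
$$\log|\mu_l|=\log a-D\,\mathbf 1_{l=i}+O(q^2).\tag{13}$$
*Equation (13) also holds with the eigenvalues evaluated at any point of $\mathcal M$ within $O(s)$ of $p$.*

*Proof.* Readiness gives the bounds on $a$, and (6) gives $\hat\lambda=\lambda_i+O(\delta^2)$. Hence
$$|1-a\lambda_l|\asymp a,\qquad 1-b\lambda_i=\delta+O(\delta^2),\qquad |1-b\lambda_l|\asymp1\quad(l\ne i).$$
These estimates survive an $O(s)$ change in the eigenvalues.

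Put $v=x_i/\|x_i\|$. The displacement of the kick, and the normal part after it, both equal $-s\sqrt{\lambda_i}\,v+O(\delta s)$. The first damping displacement is therefore $s\sqrt{\lambda_i}\,v+O(\delta s)$.

In the linearized dynamics, the normal part after each damping step is $O(C^q\delta s)=O(\sqrt\delta\,s)$. By induction with (5), the true iterates differ from the linearized ones by $\tilde O(s^2)$. When damping ends, mode $i$ has size $\asymp s\delta^q=se^{-D}$, so Lemma A.3 applies. Relaxation multiplies each mode by $e^{-O(q^2)}$. With (7), this proves (12) and (13).

The first two displacements each satisfy $\Delta\Delta^T=s^2\lambda_ivv^T+O(\delta s^2)$. The squared lengths of all the others sum to $O(q\delta s^2+N\delta^2s^2)=O(q^2\delta s^2)$. Lemma A.1 now gives (11). ∎

### A.4. Equal shares

Let round $j$ start at $\vartheta_j$, with base point $p_j$, coordinates $x_{j,l}$ and multipliers $\mu_{j,l}$. If $\vartheta_j$ is ready for mode $i_j$, we say that the round *selects* $i_j$. Put $S_j=\{i_0,\dots,i_j\}$.

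**Proposition A.5 (A selected mode is never lost).** *There is $C_1$, depending only on $m$, such that the following holds while the base points remain in $K$. For $l\in S_j$ and $B\ge1$,*
$$se^{-C_1D}\le\|x_{j,l}\|\le s,\qquad \Big|\sum_{k=j}^{j+B-1}\log|\mu_{k,l}|\Big|\le C_1D+B.\tag{14}$$
*If $S_j$ contains all $\nu$ modes, each is selected $B/\nu+O(1+B/q)$ times in these $B$ rounds.*

*Proof.* Let $y_{j,l}=\log\|x_{j,l}\|$, and let $u_j$ be the vector $(y_{j,l})_{l\in S_j}$ minus its mean. We argue by induction. If the first bound in (14) holds at $j$, then (12) gives
$$y_{j+1,l}=y_{j,l}+\log|\mu_{j,l}|+o(1),\qquad l\in S_j.\tag{15}$$
Let $u'$ be $(y_{j+1,l})_{l\in S_j}$ minus its mean. By (13),
$$\|u'\|\le\|u_j-De_{i_j}\|+O(q^2).$$
The coordinate $i_j$ is the largest of the zero-sum vector $u_j$, so it is at least $\|u_j\|/(2m)$. Thus
$$\|u_j-De_{i_j}\|^2\le\|u_j\|^2-\frac Dm\|u_j\|+D^2.$$
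When $\|u_j\|\ge2mD$, the right side is at most $(\|u_j\|-D/(4m))^2$. Since $q^2=o(D)$, in all cases
$$\|u'\|\le\max\{\|u_j\|,(2m+2)D\}.$$

If $S_{j+1}=S_j$, then $u_{j+1}=u'$. Otherwise the new coordinate and $y_{j+1,i_j}$ both lie in $[\log s-2D,\log s]$, so $\|u_{j+1}\|\le2\|u'\|+2D$. The second case occurs fewer than $m$ times. Hence $\|u_{j+1}\|\le C(m)D$.

The largest logarithm is at least $\log s-2D$, so the induction closes with $C_1=2+2C(m)$. Summing (15) gives the second bound in (14). Comparing that bound for two modes, and using (13), shows that their selection counts differ by $O(1+B/q)$. ∎

### A.5. Entry of every mode

**Proposition A.6.** *Let $\Theta\subset U\setminus\mathcal M$ be compact, with $\Phi(\Theta)\subset\mathcal M_\nu$. There is $J=O(q)$ such that $S_J$ contains every mode, except for initializations in a subset of $\Theta$ of volume at most $s$. Consequently, for almost every $\theta_0\in\Phi^{-1}(\mathcal M_\nu)$, this conclusion holds for all sufficiently small $s$.*

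*Proof.* Let $K$ be a compact neighborhood of $\Phi(\Theta)$ in $\mathcal M_\nu$. By Lemmas A.2–A.4, the first $O(q)$ rounds stay within $O(s)$ of $p_0$, with base points in $K$. Fix $j<j'=O(q)$. We bound the volume of the initializations for which $S_{j'}=S_j$ misses a mode.

*Cells.* Partition these initializations according to:

- the value of $N_0$;
- the nearest point $\bar p$ to $p_0$ in a fixed $s$-net of $K$ of size $O(s^{-d})$;
- the values of $a,b,N$ and the selected mode in every round up to $j'$.

Because of the rounding, a round has $e^{O(q^2)}$ possible values. So there are at most $\exp(CqD+Cq^2j')$ cells. They are Borel sets, and runs in one cell use identical stepsizes.

Within a cell, each step of these rounds multiplies the difference of two runs by a matrix $I-\eta H(\bar p)+O(\eta s)$. A whole round therefore multiplies it by
$$M+\tilde O(s),\qquad M=(I-aH(\bar p))(I-bH(\bar p))^q(I-\delta H(\bar p))^N.\tag{16}$$
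The matrix $M$ is the identity on $T_{\bar p}\mathcal M$, and its other eigenvalues obey (13). In particular, $\|M^{\pm1}\|\le e^{CD}$.

Refine the cells once more, by the length of the relaxation between $\theta_{N_0}$ and $\vartheta_0$. This multiplies their number by $e^{O(q^2)}$, and that relaxation multiplies distances by at least $e^{-O(q^2)}$. By Lemma A.2 and (16), the map $\theta_0\mapsto\vartheta_j$ on a cell is injective. Its inverse has Lipschitz constant at most $e^{C(q+j)D}$.

*Stretching.* Let $E$ be the sum of the modes at $\bar p$ that are not in $S_j$. Consider $B=\lceil m(2C_1+4)\rceil$ consecutive rounds between $j$ and $j'$. By (13) and (14), the product of their matrices $M$ has norm at most $e^{(C_1+1)D}$ on $E^\perp$.

Some mode in $S_j$ is selected at least $B/m$ times in this block. Comparing with that mode through (13), the product stretches every vector in $E$ by at least
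$$\exp\big(DB/m-C_1D-O(Bq^2)\big)\ge e^{(C_1+3)D}.$$
The error in the product of the matrices (16) is still $\tilde O(s)$. Hence a difference $w$ in the cone $\|\Pi_{E^\perp}w\|\le\|\Pi_Ew\|$ is again in this cone after the block, and $\|\Pi_Ew\|$ grows by a factor of at least $e^D$.

*Volume.* All runs in the cell remain in a ball of diameter less than one. If two of their values $\vartheta_j$ differ by a vector in $E$, that vector therefore has length at most $e^{-D\lfloor(j'-j)/B\rfloor}$. By Fubini's theorem, the image of the cell has volume at most a constant times this number. Pulling back and summing over cells bounds the total volume by
$$\exp\Big(C(q+j)D+Cq^2j'-D\Big\lfloor\frac{j'-j}B\Big\rfloor\Big).$$
Take $j'=j+C_2(q+j)$ with a large integer constant $C_2$. For small $s$, the bound is at most $e^{-3qD}\le s^2$.

Start from $j=0$ and repeat this $\nu-1$ times. We reach $J=O(q)$, and outside a set of volume $ms^2\le s$, every mode has been selected. The last claim follows from the Borel–Cantelli lemma, since $s$ is dyadic, and from exhaustion by compact sets. ∎

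### A.6. Conclusion of the proof

*Proof of Theorem 3.2.* Take $\theta_0$ as in Proposition A.6, and let $K$ be a compact neighborhood of $\gamma([0,T])$ in $\mathcal M_m$. Then $p_j=\Phi(\theta_0)+O(\delta)$ for $j\le J$.

For $j\ge J$, apply Proposition A.5 with $B=q$ and sum (11). While the base points remain in $K$,
$$p_{j+q}=p_j-\frac{qs^2}{2m}\big(\nabla_{\mathcal M}R(p_j)+O(1/q)\big).\tag{17}$$
This is Euler's method for (2) with an $O(1/q)$ error in the vector field. Grönwall's inequality gives $\|p_j-\gamma(js^2/2m)\|=O(1/q)$, which also prevents exit from $K$. Lemmas A.2–A.4 give the bounds within rounds and the step count.

For the last assertion, let $p_\star$ be the equilibrium and fix a small $\varepsilon>0$. Choose $\rho$ and $T'$ so that the flow keeps the $\rho$-ball about $p_\star$ inside the $\varepsilon$-ball, and maps it into the $\rho/2$-ball at time $T'$. The first part brings $p_j$ into the $\rho$-ball. Equation (17) needs no further exceptional set, so we may apply it on successive windows of length $T'$. For small $s$, the iterates stay within $2\varepsilon$ of $p_\star$ forever. ∎

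## Appendix B. General stepsize schedules

### B.1. Label noise without a spectral hypothesis

*Proof of Theorem 3.3(a).* Locally, $\mathcal M$ is a regular zero set of $m$ components of $\nabla\mathcal L$, so it is analytic. The number of distinct eigenvalues of $H$ is the rank of the analytic matrix $(\operatorname{tr}H^{i+j})_{0\le i,j<d}$. Thus $\bigcup_\nu\mathcal M_\nu$ has full measure in $\mathcal M$. Since $\Phi$ is a submersion, almost every point of $U$ satisfies the last conclusion of Proposition A.6 for some $\nu$. Call these points *good*.

For all but finitely many $\eta$, the analytic function $\det(I-\eta\nabla^2\mathcal L)$ is not identically zero. The corresponding GD map then pulls null sets back to null sets. Let $\mathcal Q$ be the positive rationals with this property. By countability, for almost every $\theta_0$, every point of $U$ reachable with stepsizes in $\mathcal Q$ is good.

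*One move.* Take a good point with base $p$, a mode $l$, and a small $h>0$. Run RRP until $\vartheta_J$, and then use the stepsizes $1/\lambda_{l'}(p_J)$ for all $l'\ne l$. By (5), the gradient is now $c\,x_{J,l}+O(s^2)$ with $|c|\asymp1$. By (14), $\|x_{J,l}\|=s^{1+o(1)}$. So its direction approaches mode $l$ at $p$ as $s\to0$.

Take one more step, of length $2h\sqrt{\lambda_l(p)}$. For small $s$, it ends at distance less than $h^3$ from $p+2h\sqrt{\lambda_l(p)}\,v$, for a unit vector $v$ in that mode. This remains true after slightly changing the stepsizes to elements of $\mathcal Q$. By (9), the new base point is
$$p-h^2\nabla_{\mathcal M}\lambda_l(p)+O(h^3).$$
The required $s$ depends on the spectral gaps. The error constant does not, and neither does the bound on $\nabla_{\mathcal M}\lambda_l$ given by (9). By the path-length bound in the proof of Lemma A.2, each move after the first stays within $O(h)$ of its base point.

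*Choosing the modes.* Let $p_n$ now denote the base point after $n$ moves. The vector $\nabla_{\mathcal M}R/m$ is a convex combination of the vectors $\nabla_{\mathcal M}\lambda_l$, weighted by multiplicity. Set $e_0=0$ and
$$e_{n+1}=e_n+\nabla_{\mathcal M}\lambda_{l_n}(p_n)-\tfrac1m\nabla_{\mathcal M}R(p_n).$$
As in Blackwell's argument [Bla56], choose $l_n$ so that the increment has nonpositive inner product with $e_n$. Then $\|e_n\|^2=O(n)$. While the base points stay in a compact neighborhood of $\gamma([0,T])$,
$$p_n=p_0-\frac{h^2}m\sum_{k<n}\nabla_{\mathcal M}R(p_k)+O(h^2\sqrt n+nh^3).$$
For $n\le mT/h^2$, Grönwall's inequality gives $p_n=\gamma(nh^2/m)+O(h)$ and prevents exit. Take $h$ small. ∎

### B.2. Arbitrary normal covariances

**Lemma B.1 (Steering).** *Let $K\subset\mathcal M_m$ be compact, and fix a small $\rho>0$. Suppose $p=\Phi(\theta)\in K$, $\|\theta-p\|\le3s$, and $\|x_l\|\ge\beta s$ for every $l$, where $s\le\beta\le1$. Let $\xi\in N_p\mathcal M$ with $\|\xi\|\le2$. There are $O_\rho(1)$ positive stepsizes, only the last of which is not $O(1)$, that lead to $p+s\xi+O_\rho(s^2/\beta)$. The last stepsize is $O_\rho(1/\beta)$, and*
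$$\sum\Delta\Delta^T=s^2\big(\xi\xi^T+O(\rho)+O_\rho(s/\beta)\big).$$

*Proof.* The tangential part of $\theta-p$ is $O(s^2)$, since $\Phi(\theta)=p$. Work first in the linearized normal dynamics, with signed coordinates in an eigenbasis.

Take $\lceil C\rho^{-1}\log(1/\rho)\rceil$ steps with stepsize $\rho$. Their squared lengths form geometric series with total $O(\rho s^2)$. The new coordinates satisfy $c_\rho\beta s\le|x_l'|\le\rho s$.

The map
$$(\eta_1,\dots,\eta_m)\mapsto\Big(\prod_k(1-\eta_k\lambda_l)\Big)_{l=1}^m$$
vanishes at $\eta_k=1/\lambda_k$, where its Jacobian is diagonal and invertible. It therefore attains every sufficiently small vector with $\eta_k\asymp1$, uniformly on $K$. For $a=C_\rho/\beta$ with $C_\rho$ large, it attains the vector with entries $s\xi_l/((1-a\lambda_l)x_l')$.

Take these $m$ steps, each of length $O(\rho s)$, followed by one step with stepsize $a$. The endpoint is $s\xi$, and the last displacement is $s\xi+O(\rho s)$. By (5), the true iterates differ from these by $O_\rho(s^2/\beta)$. ∎

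*Proof of Theorem 3.3(b).* Use the initial descent with $h=s$, and run RRP until $\vartheta_J$. Then apply Lemma B.1 with $\beta=e^{-C_1D}$ and all coordinates of $\xi$ equal to $\rho$. This takes $s^{-1-o(1)}$ steps, of which $O(q)$ have unbounded stepsizes, and it moves the base point by $O(s)$.

From now on, apply the lemma repeatedly with $\beta=\rho/2$, indexing the applications by $j$. Let $V_j\in\mathbb R^{d\times m}$ be an orthonormal eigenframe at the base point $p_j$, with signs chosen so that $V_{j+1}-V_j=O(s^2)$. Let $\sigma$ and $\sigma'$ bound the positive spectrum of $\Sigma$ from below and above near the curve, and put $c=1/(2m\sigma')$. Define
$$\Sigma_j=V_j^T\Sigma(cjs^2,p_j)V_j,\qquad W_j=s^{-2}V_j^T\Big(\sum\Delta\Delta^T\Big)V_j,$$
where the sum runs over application $j$. Track the deficit
$$Q_0=0,\qquad Q_{j+1}=Q_j+c\Sigma_j-W_j.$$

Let $\zeta_j$ be a unit top eigenvector of $Q_j$ if its top eigenvalue is positive, and let $\zeta_j=0$ otherwise. Obtain the coordinates of $\xi$ from $\zeta_j$ by replacing entries of modulus below $\rho$ with $\rho$. The hypotheses of Lemma B.1 then persist, and $W_j=\zeta_j\zeta_j^T+O(\rho)$ for small $s$.

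Let $Q_j^\pm$ be the positive and negative parts of $Q_j$. Then
$$\langle Q_j,c\Sigma_j-\zeta_j\zeta_j^T\rangle\le\Big(c\sigma'-\frac1m\Big)\operatorname{tr}Q_j^+-c\sigma\operatorname{tr}Q_j^-\le-c\sigma\|Q_j\|_F.$$
Fix $\rho$ small. We get $\|Q_{j+1}\|_F^2\le\|Q_j\|_F^2-c\sigma\|Q_j\|_F+C$, so $Q_j$ is bounded.

Each displacement has tangential part $O(s^2)$. Thus (8) gives
$$p_{j+1}-p_j=\tfrac{s^2}2\partial^2\Phi(p_j)\big[V_j(c\Sigma_j+Q_j-Q_{j+1})V_j^T\big]+O(s^3).$$
The linear maps $Q\mapsto\partial^2\Phi(p_j)[V_jQV_j^T]$ change by $O(s^2)$ per application. Summation by parts over $O(s^{-2})$ applications shows that the $Q$ terms contribute $O(s^2)$ in total. Grönwall's inequality yields $p_j=\gamma(cjs^2)+O(s)$ and keeps the base points near the curve. Choose a dyadic $s\asymp\varepsilon$. ∎

### B.3. The converse

*Proof of Theorem 3.3(c).* Discard null steps. During step $k$, let $\Sigma^{(n)}_t=\Delta_k\Delta_k^T/\|\Delta_k\|^2$, where $n$ indexes the run. By (8), the linear interpolations of $\Phi(\theta_k)$ are uniformly Lipschitz and have velocity
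$$\tfrac12\partial^2\Phi(\theta_k)[\Sigma_t^{(n)}]+o(1).$$
Along a subsequence they converge uniformly to a curve $\gamma$, and $\Sigma^{(n)}$ converges weak-$*$ in $L^\infty$. The iterates have the same limit, since $\theta_k-\Phi(\theta_k)\to0$ uniformly. The integral form of (4) passes to the limit, as do positivity and the trace condition. Finally, $\partial\Phi(\theta_k)\Sigma_t^{(n)}=0$ gives $\partial\Phi(\gamma(t))\Sigma_t=0$, so the range of $\Sigma_t$ is normal. ∎

## Appendix C. Sparse and low-rank recovery

Let $\mathcal M$ be the set of zeros of (3) at which $\mathcal A\,\partial\psi$ has rank $m$. It satisfies Definition 3.1. The nonzero spectrum of $H$ is that of the Gram matrix
$$\Gamma=\tfrac1m\mathcal A\,\partial\psi\,\partial\psi^T\mathcal A^T.$$

### C.1. Simple spectrum along the flow

**Lemma C.1.** *For almost every $\mathcal A$ and almost every $\theta_0$, we have $\theta_0\in U$, and the solution of (2) from $\Phi(\theta_0)$ stays in $\mathcal M_m$ as long as it exists.*

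*Proof.* In (S), gradient flow conserves each $u_j^2-v_j^2$, and these are nonzero for almost every $\theta_0$. In (L), it conserves $X^TX-Y^TY$. This matrix has $n$ positive eigenvalues whenever the square matrix $Z=\binom XY$ is invertible, so $XX^T$ stays bounded below.

In both cases $\partial\psi\,\partial\psi^T\succeq cI$ along the trajectory. Since $\mathcal A$ has full row rank, $\|\nabla\mathcal L\|^2\ge c'\mathcal L$ there. The trajectory thus has finite length and converges to a point of $\mathcal M$.

The pairs $(\mathcal A,p)$ with $p\in\mathcal M$ form a semialgebraic manifold. Replacing $\mathcal A$ by $F\mathcal A$, for invertible $F$, preserves $\mathcal M$ and replaces $\Gamma$ by $F\Gamma F^T$. Hence $\Gamma$ is a submersion from this manifold to the symmetric matrices.

Symmetric matrices with a repeated eigenvalue form a semialgebraic set of codimension at least two [NW29]. Counting dimensions of fibers, $\mathcal M\setminus\mathcal M_m$ has codimension at least two in $\mathcal M$ for almost every $\mathcal A$. The flow lines through this set sweep out a null subset of $\mathcal M$, whose preimage under $\Phi$ is null. ∎

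### C.2. The limit of the flow

Convergence of the flow in these models is due to [LWA22] and [SS26]. We include a short proof of the version we need. It follows [DDFH24] for the minimizers and [BM03] for the critical points.

**Lemma C.2.** *Under the hypotheses of Theorem 3.4, with probability at least $1-Ce^{-cm}$, the following holds for almost every $\gamma(0)\in\mathcal M$: $\psi(\gamma(t))\to w^\star$ as $t$ tends to the end of the maximal interval of existence.*

*Proof. Regularity.* The map $(\mathcal A,\theta)\mapsto\mathcal A(\psi(\theta)-w^\star)$ is a submersion where $\psi(\theta)\ne w^\star$. By the parametric Sard theorem, almost surely every zero of $\mathcal L$ with $\psi\ne w^\star$ belongs to $\mathcal M$.

*Minimizers.* On the zero set, in model (S),
$$R=\sum_j\omega_j(u_j^2+v_j^2),\qquad \omega_j=\tfrac1m\|\mathcal Ae_j\|^2.$$
In model (L), with measurement matrices $A_i$,
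$$R=n\operatorname{tr}(X^TPX+Y^TQY),\qquad P=\tfrac1{mn}\sum_iA_iA_i^T,\quad Q=\tfrac1{mn}\sum_iA_i^TA_i.$$
By Gaussian concentration, the $\omega_j$, or the eigenvalues of $P$ and $Q$, lie in $[1/2,2]$ with probability at least $1-Ce^{-cm}$.

Let $\|\cdot\|_\sharp$ be the $\ell_1$ norm or the nuclear norm. Let $\Omega w=(\omega_jw_j)_j$ or $P^{1/2}wQ^{1/2}$, respectively. The minimum of $R$ over $\psi^{-1}(w)$ is a fixed multiple of $\|\Omega w\|_\sharp$.

If a global minimizer has $\psi=w^\star+g$, then $\mathcal Ag=0$ and $\|\Omega w^\star+\Omega g\|_\sharp\le\|\Omega w^\star\|_\sharp$. Split $\Omega g$ into its part off the support of $\Omega w^\star$, or orthogonal to its row and column spaces, and a remainder. The remainder has sparsity or rank at most $2r$, and the inequality forces its $\sharp$-norm to be at least that of the first part. Thus $\|\Omega g\|_\sharp\le2\sqrt{2r}\|\Omega g\|$, and so
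$$\|g\|_\sharp\le12\sqrt r\,\|g\|.$$
The unit vectors satisfying this have Gaussian width $O(\sqrt{r\log(2n)})$ in (S) and $O(\sqrt{rn})$ in (L). By Gordon's theorem [Gor88], $\ker\mathcal A$ misses a closed set of unit vectors with probability at least $1-Ce^{-cm}$, once $m$ exceeds a constant times its squared width. Hence $g=0$.

*Other critical points.* Take a critical point of $R$ on $\mathcal M$. In (L), the Lagrangian is $\langle G,ZZ^T\rangle$ plus a constant, for a symmetric $G$ with $GZ=0$. If $G\succeq0$, the point is a global minimizer. Otherwise let $e$ be an eigenvector with negative eigenvalue. Then $e^TZ=0$, so $Zf=0$ for some $f\ne0$. The direction $ef^T$ is tangent to $\mathcal M$ and has negative curvature.

In (S), the Lagrangian is $\sum_jz_j^TG_jz_j$ plus a constant, where $z_j=(u_j,v_j)$, $G_jz_j=0$ and $\operatorname{tr}G_j>0$. If every $G_j\succeq0$, the point is a global minimizer. A block with a negative eigenvalue is invertible, so $z_j=0$. Its negative eigenvector is then a tangent direction of negative curvature.

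*Convergence.* The curve $\gamma$ is bounded, because $R$ is coercive and decreases along it. Suppose it has an accumulation point $p$ with $\psi(p)\ne w^\star$. Then $p\in\mathcal M$, so $\gamma$ exists for all time. An analytic gradient trajectory with an accumulation point converges to it [Łoj84].

Thus $p$ is a critical point that is not a global minimizer, and it has a direction of negative curvature. By the center-stable manifold theorem [Shu87, Theorem III.7] and a countable cover, the trajectories converging to such points start in a null set. For all other trajectories, every accumulation point satisfies $\psi=w^\star$. ∎

*Proof of Theorem 3.4.* Since $\Phi$ is a submersion, both lemmas apply to the flow from $\Phi(\theta_0)$ for almost every $\theta_0$. Choose $T$ with $\|\psi(\gamma(T))-w^\star\|<\varepsilon$. The curve stays in $\mathcal M_m$ on $[0,T]$, so Theorem 3.2 and the continuity of $\psi$ give the claim. ∎
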